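\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mA}{\bm{A}}
\newcommand{\BB}{\bm{B}}
\newcommand{\CC}{\bm{C}}
\newcommand{\DD}{\bm{D}}
\newcommand{\II}{\bm{I}}
\newcommand{\LL}{\bm{L}}
\newcommand{\MM}{\bm{M}}
\newcommand{\RR}{\bm{R}}
\newcommand{\mS}{\bm{S}}
\newcommand{\aaa}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\cc}{\bm{c}}
\newcommand{\ff}{\bm{f}}
\newcommand{\hh}{\bm{h}}
\newcommand{\qq}{\bm{q}}
\newcommand{\rr}{\bm{r}}
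\newcommand{\sss}{\bm{s}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vvv}{\bm{v}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\zz}{\bm{z}}

\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\SetKwFor{RepTimes}{repeat}{times}{end}

\begin{document}

\title{A Simple Proof of Fast Evaluation for the Friedkin-Johnsen Model on Unweighted Signed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Friedkin-Johnsen model on a signed graph describes how opinions settle among friends and opponents. For a connected undirected graph with $n$ nodes, $m$ edges of weight $\pm1$, and internal opinions in $[-1,1]$, Zhou, Sun, Xu, Li, and Zhang showed that five measures of conflict, disagreement, and polarization can be approximated in expected nearly-linear time. Their proof passes to an unsigned graph of twice the size and relies on a general solver for diagonally dominant systems. In this paper, we prove the same guarantees without quoting any solver theorem. We first rewrite the equilibrium equation on the edges, where its matrix has diagonal entries $3$ and eigenvalues at least $1$. The known method of randomized coordinate descent then solves it, and we give the whole analysis in a few lines. Next, we derive all five error bounds from one inequality. For an error parameter $\epsilon\in(0,1/2)$, the output always meets the bounds, and the expected number of arithmetic operations is $O(m\log(n/\epsilon))$. We also give short proofs of the accompanying results on random walks and opinion optimization.
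\end{abstract}

\begin{IEEEkeywords}
Opinion dynamics, signed graph, graph algorithm, polarization, randomized coordinate descent.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{eople} in a social network tend to move toward the views of their friends and away from those of their opponents. The Friedkin-Johnsen (FJ) model~\cite{FrJo90}, placed on a signed graph, captures both tendencies. Its equilibrium is $\zz=(\II+\LL)^{-1}\sss$, where $\LL$ is the signed Laplacian and $\sss$ lists the internal opinions. Conflict, disagreement, and polarization are measured by quadratic forms in $\zz$, and on a large network one must evaluate them without inverting a matrix.

Zhou, Sun, Xu, Li, and Zhang~\cite{ZhSuXuLiZh24} solved this problem for connected undirected graphs with edge weights $\pm1$ and $\sss\in[-1,1]^n$. By their Theorem~IV.11, which we regard as the main theorem of that paper, expected time $\tilde O(m)$ suffices to approximate three measures within relative error $\epsilon$ and two more within absolute error $\epsilon$. The proof has three layers. It links random walks on the signed graph to random walks on a doubled unsigned graph. It applies a nearly-linear time solver for symmetric diagonally dominant (SDD) systems~\cite{SpTe14,CoKyMi14} to the doubled graph and transfers the error back. It then estimates the measures one after another.

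Most of the difficulty sits in the quoted solver. One could shorten the text by noting that $\II+\LL$ is itself SDD, but this leaves the difficulty in place. The simplest general solvers known to us need either a low-stretch spanning tree and a data structure for tree paths~\cite{KeOrSiZh13}, or a concentration inequality for matrix martingales~\cite{KySa16}.

We show that none of these tools is needed. Write $\LL=\BB^\top\BB$, where $\BB$ is the incidence matrix, and take the edge vector $\BB\zz$ as the unknown. It satisfies a linear system with matrix $\II+\BB\BB^\top$. Whatever the signs and the degrees, this matrix has diagonal entries $3$ and eigenvalues at least $1$. Correcting one random edge therefore takes constant time and removes, on average, at least a $1/(3m)$ fraction of the squared error. The iteration and this rate are instances of known results~\cite{LeLe10,HeNeRa17,KeOrSiZh13}, which we credit in Remark~\ref{rem:credit} and reprove in the form we need. In the setting of~\cite{ZhSuXuLiZh24}, and counting exact arithmetic operations, our contributions are the following.

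\begin{itemize}
\item We give a self-contained proof of the main theorem (Theorem~\ref{thm:main}), with the edge iteration in place of the SDD solver. It consists of Lemmas~\ref{lem:solver} and~\ref{lem:five}, and uses only elementary linear algebra and Markov's inequality. Lemma~\ref{lem:five} also yields the error bounds for the unchanged algorithm of~\cite{ZhSuXuLiZh24} (Proposition~\ref{prop:orig}).

\item We obtain the explicit expected running time $O(m\log(n/\epsilon))$, uniformly in $\sss$, and the error bounds hold with certainty.

\item We give short proofs of the random walk formula and of the guarantee for opinion optimization in~\cite{ZhSuXuLiZh24}. The main proof uses neither.
\end{itemize}

\section{Preliminaries}

This section fixes the notation, the class of graphs, and the model. The assumptions made here stay in force throughout.

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\aaa}_0$ for the number of nonzero entries of $\aaa$. For a positive semidefinite $\MM$, put $\norm{\aaa}_{\MM}^2=\aaa^\top\MM\aaa$. The symbol $\preceq$ is the positive semidefinite order, $\II$ is an identity matrix, and $\mathbf 1$ is the all-ones vector. As in~\cite{ZhSuXuLiZh24}, $a\approx_\epsilon b$ means $(1-\epsilon)a\le b\le(1+\epsilon)a$. An exact operation on real numbers takes unit time, and so does drawing a uniformly random edge.

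\subsection{Signed Graphs and Their Matrices}

Let $\calG=(V,E,w)$ be a connected simple undirected graph with $n\ge2$ nodes, $m\ge n-1$ edges, and signs $w:E\to\{-1,+1\}$. Node $i$ has $d_i$ neighbours, and $\DD=\mathrm{diag}(d_1,\dots,d_n)$. The adjacency matrix $\mA$ has $\mA_{i,j}=w(i,j)$ on edges and zeros elsewhere. We split it as $\mA=\mA^++\mA^-$ into its positive and its negative entries.

Orient the edges arbitrarily. In the $m\times n$ incidence matrix $\BB$, the row of $e=(i,j)$ has entry $1$ in column $i$, entry $-w(e)$ in column $j$, and zeros elsewhere. The rows of the positive and of the negative edges form $\BB^+$ and $\BB^-$. The signed Laplacian is $\LL=\DD-\mA=\BB^\top\BB$, so that $\norm{\xx}^2_{\II+\LL}=\norm{\xx}^2+\norm{\BB\xx}^2$. Summing $(\xx_i\pm\xx_j)^2\le2\xx_i^2+2\xx_j^2$ over the edges and using $d_i\le n-1$ gives the following bound.

\begin{fact}\label{fact}
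We have $\norm{\LL}=\norm{\BB\BB^\top}=\norm{\BB}^2\le 2n-2$.
\end{fact}

\subsection{The Signed Friedkin-Johnsen Model}

Node $i$ holds a fixed internal opinion $\sss_i\in[-1,1]$. It repeatedly resets its expressed opinion $\zz_i$ to $(\sss_i+\sum_j\mA_{i,j}\zz_j)/(1+d_i)$. From now on, $\zz$ denotes the equilibrium, that is, the unique solution of
\begin{equation}\label{eq:eq}
(\II+\LL)\zz=\sss .
\end{equation}
Taking squared norms in~\eqref{eq:eq} gives the conservation law noted in~\cite{ZhSuXuLiZh24}:
\begin{equation}\label{eq:cons}
\norm{\zz}^2+2\norm{\BB\zz}^2+\norm{\LL\zz}^2=\norm{\sss}^2\le n .
\end{equation}

\section{Interpretation of Expressed Opinion}

The argument of~\cite{ZhSuXuLiZh24} starts from a random walk formula for $\zz$. Later sections do not need it. We record here that it follows from textbook first-step analysis~\cite{DoSn84}; the unsigned case is in~\cite{GiTeTs13}.

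Attach to every node $i$ an absorbing copy $\sigma(i)$ by a positive edge. A walk at $i$ leaves along each of its $1+d_i$ edges with equal probability, and the sign of a walk is the product of the signs of its steps. Let $p_{i,\sigma(j)}$ and $q_{i,\sigma(j)}$ be the probabilities that the walk from $i$ ends at $\sigma(j)$ with sign $+1$ and with sign $-1$, respectively.

\begin{theorem}[{\cite[Theorem III.1]{ZhSuXuLiZh24}}]
For every $i\in V$,
\begin{equation*}
\zz_i=\sum_{j\in V}(p_{i,\sigma(j)}-q_{i,\sigma(j)})\sss_j .
\end{equation*}
\end{theorem}

\begin{proof}
Put $\RR_{i,j}=p_{i,\sigma(j)}-q_{i,\sigma(j)}$. The first step from $i$ either ends the walk at $\sigma(i)$, or leads to a neighbour $k$ and multiplies the sign of the remaining walk by $\mA_{i,k}$. Hence $(1+d_i)\RR_{i,j}=\II_{i,j}+\sum_k\mA_{i,k}\RR_{k,j}$. This says $(\II+\LL)\RR=\II$, so $\zz=\RR\sss$.
\end{proof}

\section{Measures of Social Phenomena and Their Fast Evaluation}

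In this section, we recall the five measures, analyze the edge iteration, and prove the main theorem.

\subsection{Quantitative Measures}

Each measure is a squared norm. For the first one, this is because $\sss-\zz=\LL\zz$.

\begin{definition}[\cite{ZhSuXuLiZh24}]\label{def:meas}
The internal conflict, disagreement, disagreement with friends, agreement with opponents, and polarization are, in this order,
\begin{align*}
I(\calG,\sss)&=\textstyle\sum_{i\in V}(\zz_i-\sss_i)^2=\norm{\LL\zz}^2,\\
D(\calG,\sss)&=\textstyle\sum_{(i,j)\in E}(\zz_i-\mA_{i,j}\zz_j)^2=\norm{\BB\zz}^2,\\
F(\calG,\sss)&=\textstyle\sum_{(i,j)\in E^+}(\zz_i-\zz_j)^2=\norm{\BB^+\zz}^2,\\
E(\calG,\sss)&=\textstyle\sum_{(i,j)\in E^-}(\zz_i+\zz_j)^2=\norm{\BB^-\zz}^2,\\
P(\calG,\sss)&=\textstyle\frac1n\sum_{i\in V}\zz_i^2=\frac1n\norm{\zz}^2,
\end{align*}
where $E^+$ and $E^-$ are the sets of positive and negative edges.
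\end{definition}

\subsection{An Elementary Signed Laplacian Solver}

Algorithm~\ref{alg:solver} keeps a number $\xx_i$ on each node and a number $\ff_e$ on each edge, tied together by $\xx=\yy-\BB^\top\ff$. If also $\ff=\BB\xx$, then $(\II+\LL)\xx=\yy$. Each update enforces the equation $\ff=\BB\xx$ at one edge.

\begin{algorithm}
\small
\caption{$\textsc{EdgeSolver}(\calG,\yy,\delta)$}\label{alg:solver}
\Input{a signed graph $\calG$; $\yy\in\mathbb R^n$; $\delta\in(0,1)$}
\Output{an approximation $\xx$ of $(\II+\LL)^{-1}\yy$}
$\ff\gets\BB\yy$;\quad $\xx\gets\yy-\BB^\top\ff$\;
\While{$\norm{\BB\xx-\ff}>\delta\norm{\LL\yy}$}{
  \RepTimes{$3m$}{
    Draw a uniformly random edge $e=(i,j)$\;
    $\alpha\gets(\xx_i-w(e)\xx_j-\ff_e)/3$\;
    $\ff_e\gets\ff_e+\alpha$\;
    $\xx_i\gets\xx_i-\alpha$;\quad $\xx_j\gets\xx_j+w(e)\alpha$\;
  }
}
\Return $\xx$\;
\end{algorithm}

\begin{lemma}\label{lem:solver}
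For $\yy\in\mathbb R^n$ and $\delta\in(0,1)$, Algorithm~\ref{alg:solver} runs in expected time $O(m\log(n/\delta))$, and its output always satisfies
\begin{equation}\label{eq:solver}
\norm{\xx-(\II+\LL)^{-1}\yy}_{\II+\LL}\le\delta\norm{\LL\yy}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\xx^*=(\II+\LL)^{-1}\yy$ and $\MM=\II+\BB\BB^\top$. We follow the error $\uu=\BB\xx^*-\ff$ and the residual $\rr=\BB\xx-\ff$. Every update preserves $\xx=\yy-\BB^\top\ff$, while $\xx^*=\yy-\BB^\top\BB\xx^*$. Hence
\begin{equation*}
\xx-\xx^*=\BB^\top\uu,\qquad \rr=\uu+\BB(\xx-\xx^*)=\MM\uu .
\end{equation*}
It follows that
\begin{equation*}
\norm{\rr}^2=\norm{\uu}^2+2\norm{\xx-\xx^*}^2+\norm{\BB(\xx-\xx^*)}^2 .
\end{equation*}
This is at least $\norm{\xx-\xx^*}^2_{\II+\LL}$, so the stopping rule gives~\eqref{eq:solver}.

For the running time, let $\Phi=\uu^\top\MM\uu$. Fact~\ref{fact} gives $\II\preceq\MM\preceq2n\II$, and thus $\Phi\le\norm{\rr}^2\le2n\Phi$. An update at $e$ subtracts $\alpha=\rr_e/3$ from $\uu_e$. Since $\MM_{e,e}=3$, it lowers $\Phi$ by
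\begin{equation*}
2\alpha\rr_e-3\alpha^2=\rr_e^2/3 .
\end{equation*}
The average of this over $e$ is $\norm{\rr}^2/(3m)\ge\Phi/(3m)$. So a round of $3m$ updates multiplies $\mathbb E\,\Phi$ by at most $(1-\frac1{3m})^{3m}\le\frac12$.

At the start, $\rr=-\BB\LL\yy$, so $\Phi\le2n\norm{\LL\yy}^2$. If $\LL\yy=\mathbf 0$, the algorithm stops at once. Otherwise, imagine that the rounds go on regardless of the stopping rule. After $t$ rounds, $\mathbb E\norm{\rr}^2\le4n^22^{-t}\norm{\LL\yy}^2$. By Markov's inequality, the algorithm needs more than $t$ rounds with probability at most $\min\{1,(2n/\delta)^22^{-t}\}$. Summing over $t\ge0$ bounds the expected number of rounds by $2\log_2(2n/\delta)+3$. The initialization, each round, and each test take $O(m)$ time.
\end{proof}

Since $\norm{\LL\yy}\le4n^2\norm{\xx^*}_{\II+\LL}$, a call with tolerance $\delta/(4n^2)$ also delivers the guarantee $\norm{\xx-\xx^*}_{\II+\LL}\le\delta\norm{\xx^*}_{\II+\LL}$ of the signed solver in~\cite[Lemma IV.9]{ZhSuXuLiZh24}.

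\begin{remark}\label{rem:credit}
The update and the contraction of $\Phi$ are not new. They are the randomized coordinate descent of Leventhal and Lewis~\cite{LeLe10}, which builds on Strohmer and Vershynin~\cite{StVe09}, applied to $\MM\ff=\BB\yy$. Equivalently, they are the Kaczmarz method for ridge regression of Hefny, Needell, and Ramdas~\cite[Theorem 1]{HeNeRa17}, with data matrix $\BB$ and regularization parameter $1$; see also~\cite{ShZh13}. When all edges are positive, the update is the cycle update of Kelner, Orecchia, Sidford, and Zhu~\cite{KeOrSiZh13}, with the star at an added ground node as the spanning tree. What we add is the observation that this special case suffices for the signed FJ model. We also match the starting point and the stopping rule to $\norm{\LL\yy}$, the one quantity that the next lemma needs.
\end{remark}

\subsection{Fast Evaluation Algorithm}

A single condition on an approximate equilibrium controls all five measures.

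\begin{lemma}\label{lem:five}
Let $\sss\in[-1,1]^n$ and $\epsilon\in(0,\frac12)$, and suppose that
\begin{equation}\label{eq:crit}
\norm{\qq-\zz}_{\II+\LL}\le\frac{\epsilon}{12n^2}\norm{\LL\sss}.
\end{equation}
Then $\norm{\CC\qq}^2\approx_\epsilon\norm{\CC\zz}^2$ for $\CC\in\{\II,\BB,\LL\}$, and $\bigl|\norm{\CC\qq}^2-\norm{\CC\zz}^2\bigr|\le\epsilon$ for $\CC\in\{\BB^+,\BB^-\}$.
\end{lemma}

\begin{proof}
Put $\vvv=\qq-\zz$. As $\LL\sss=(\II+\LL)\LL\zz$, Fact~\ref{fact} and~\eqref{eq:crit} give
\begin{equation}\label{eq:v}
\max\{\norm{\vvv},\norm{\BB\vvv}\}\le\frac{\epsilon}{6n}\norm{\LL\zz}.
\end{equation}
Fact~\ref{fact} also gives $\norm{\LL\zz}\le2n\min\{\norm{\zz},\norm{\BB\zz}\}$ and $\norm{\LL\vvv}\le2n\norm{\vvv}$. Therefore $\norm{\CC\vvv}\le\frac\epsilon3\norm{\CC\zz}$ for each $\CC\in\{\II,\BB,\LL\}$. The first claim follows from the triangle inequality, because for $\epsilon\in(0,\frac12)$,
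\begin{equation*}
(1-\epsilon)(1+\epsilon/3)^2\le1\le(1+\epsilon)(1-\epsilon/3)^2 .
\end{equation*}

For $\CC=\BB^\pm$, relations~\eqref{eq:cons} and~\eqref{eq:v} give $\norm{\CC\zz}\le\sqrt n$ and $\norm{\CC\vvv}\le\epsilon/(6\sqrt n)$. So the two squared norms differ by at most $2\norm{\CC\zz}\norm{\CC\vvv}+\norm{\CC\vvv}^2\le\epsilon/3+\epsilon^2/36\le\epsilon$.
\end{proof}

Algorithm~\ref{alg:quan} is the algorithm \textsc{ApproxQuan} of~\cite{ZhSuXuLiZh24} with its solver call replaced. The two lemmas now give the main theorem.

\begin{algorithm}
\small
\caption{$\textsc{EdgeQuan}(\calG,\sss,\epsilon)$}\label{alg:quan}
\Input{a signed graph $\calG$; $\sss\in[-1,1]^n$; $\epsilon\in(0,\frac12)$}
\Output{estimates of the five measures}
$\qq\gets\textsc{EdgeSolver}(\calG,\sss,\epsilon/(12n^2))$\;
$\tilde I\gets\norm{\LL\qq}^2$;\quad $\tilde D\gets\norm{\BB\qq}^2$;\quad $\tilde P\gets\norm{\qq}^2/n$\;
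$\tilde F\gets\norm{\BB^+\qq}^2$;\quad $\tilde E\gets\norm{\BB^-\qq}^2$\;
\Return $\tilde I,\tilde D,\tilde F,\tilde E,\tilde P$\;
\end{algorithm}

\begin{theorem}[{cf.\ \cite[Theorem IV.11]{ZhSuXuLiZh24}}]\label{thm:main}
Let $\calG$ be a connected simple undirected graph with edge weights $\pm1$, let $\sss\in[-1,1]^n$, and let $\epsilon\in(0,\frac12)$. Algorithm~\ref{alg:quan} runs in expected time $O(m\log(n/\epsilon))$, and its output always satisfies
\begin{gather*}
\tilde I\approx_\epsilon I(\calG,\sss),\quad
\tilde D\approx_\epsilon D(\calG,\sss),\quad
\tilde P\approx_\epsilon P(\calG,\sss),\\
|\tilde F-F(\calG,\sss)|\le\epsilon,\quad
|\tilde E-E(\calG,\sss)|\le\epsilon .
\end{gather*}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:solver}, the first line takes the stated expected time and produces a vector obeying~\eqref{eq:crit}. Lemma~\ref{lem:five} and Definition~\ref{def:meas} give the five bounds. The other lines take $O(m)$ time.
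\end{proof}

This is the $\tilde O(m)$ bound of~\cite{ZhSuXuLiZh24}, where the logarithmic dependence of the solver on its tolerance is not displayed.

The proof is now complete. We add that Lemma~\ref{lem:five} covers \textsc{ApproxQuan} exactly as it is written in~\cite{ZhSuXuLiZh24}. That algorithm uses the positive definite matrix
\begin{equation*}
\mS=\begin{bmatrix}\II+\DD-\mA^+&\mA^-\\ \mA^-&\II+\DD-\mA^+\end{bmatrix}
\end{equation*}
and a tolerance $\delta_0\le\epsilon\norm{\LL\sss}/(12\sqrt2\,n^3)$. Write vectors in $\mathbb R^{2n}$ as pairs, and let $\cc^*=\mS^{-1}(\sss,-\sss)$. The algorithm asks an SDD solver for a vector $\cc=(\cc',\cc'')$ with $\norm{\cc-\cc^*}_{\mS}\le\delta_0\norm{\cc^*}_{\mS}$, and sets $\qq=(\cc'-\cc'')/2$.

\begin{proposition}\label{prop:orig}
Every such $\qq$ satisfies~\eqref{eq:crit}. Hence \textsc{ApproxQuan} meets the five bounds of Theorem~\ref{thm:main}, at the cost of its one solver call and $O(m)$ further operations.
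\end{proposition}

\begin{proof}
The pairs $(\aaa,\aaa)$ and the pairs $(\bb,-\bb)$ form two orthogonal subspaces, both invariant under $\mS$. On the second, $\mS$ acts by $\bb\mapsto(\II+\LL)\bb$. Thus $\cc^*=(\zz,-\zz)$, which also proves~\cite[Theorem IV.7]{ZhSuXuLiZh24}. The component of $\cc-\cc^*$ in the second subspace has $\bb=\qq-\zz$. With~\eqref{eq:cons}, this gives
\begin{equation*}
2\norm{\qq-\zz}^2_{\II+\LL}\le\norm{\cc-\cc^*}^2_{\mS}\le2\delta_0^2\norm{\zz}^2_{\II+\LL}\le2\delta_0^2n .
\end{equation*}
Finally, $\delta_0\sqrt n\le\epsilon\norm{\LL\sss}/(12n^2)$.
\end{proof}

The tolerance $\delta_0$ tends to zero with $\norm{\LL\sss}$, so the factor $\log(1/\delta_0)$ in the usual bound for that call depends on $\sss$. The time bound of Theorem~\ref{thm:main} does not.

\section{Overall Opinion Optimization}

In this section, we apply Lemma~\ref{lem:solver} to the optimization problem of~\cite{ZhSuXuLiZh24}.

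\subsection{Problem Statement}

If the internal opinions are $\yy$, the equilibrium opinions add up to $g(\yy)=\hh^\top\yy$, where $\hh=(\II+\LL)^{-1}\mathbf 1$.

\begin{problem}[OpinionMax~\cite{ZhSuXuLiZh24}]\label{prob}
Given $\calG$, $\sss\in[-1,1]^n$, and an integer $1\le k\le n$, maximize $g$ over the set $Y=\{\yy\in[-1,1]^n:\norm{\yy-\sss}_0\le k\}$.
\end{problem}

\subsection{Optimal Solution}

The selection rule of~\cite{ZhSuXuLiZh24} maximizes any linear function $\aaa^\top\yy$ over $Y$. Changing coordinate $i$ gains at most $|\aaa_i|-\aaa_i\sss_i\ge0$, and setting $\yy_i=\mathrm{sign}(\aaa_i)$ attains this gain. Gains of different coordinates add, so it is optimal to take the $k$ largest. Sorting finds them in $O(n\log n)$ time.

\subsection{Fast Algorithm}

We apply this rule to $\bar\hh=\textsc{EdgeSolver}(\calG,\mathbf 1,\epsilon/(4n^2))$. It is enough to treat $\epsilon\le1$.

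\begin{theorem}[{cf.\ \cite[Theorem V.2]{ZhSuXuLiZh24}}]
Let $\epsilon\in(0,1]$, and let $\yy^*$ solve Problem~\ref{prob}. A maximizer $\yy$ of $\bar\hh^\top\yy$ over $Y$ is found in expected time $O(m\log(n/\epsilon))$, and it always satisfies $0\le g(\yy^*)-g(\yy)\le\epsilon$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:solver} gives the running time. As $\norm{\LL\mathbf 1}\le2n\sqrt n$, it also gives $\norm{\hh-\bar\hh}\le\epsilon/(2\sqrt n)$. Since $\bar\hh^\top(\yy^*-\yy)\le0$ and $\norm{\yy^*-\yy}\le2\sqrt n$,
\begin{equation*}
0\le g(\yy^*)-g(\yy)\le(\hh-\bar\hh)^\top(\yy^*-\yy)\le\epsilon .\qedhere
\end{equation*}
\end{proof}

\section{Related Work}

\textbf{Algorithms for the FJ model.}
Xu, Bao, and Zhang~\cite{XuBaZh21} evaluated the measures on unsigned graphs by writing them as squared norms and calling an SDD solver. Zhou et al.~\cite{ZhSuXuLiZh24} carried this plan over to signed graphs. Lemma~\ref{lem:five} condenses their estimates, replacing four tolerances by one condition. Later work avoids SDD solvers, but with different guarantees. The local iteration of Wang, Zhang, and Zhang~\cite{WaZhZh25} treats unsigned graphs, and its time bound carries the maximum degree as a factor. The forest sampling of Sun and Zhang~\cite{SuZh26} treats signed digraphs, with absolute error and a sample bound that grows as $\epsilon^{-2}$. Neither gives Theorem~\ref{thm:main}.

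\textbf{Solvers for SDD systems.}
Spielman and Teng~\cite{SpTe14} found the first nearly-linear time solver. Faster~\cite{CoKyMi14} and simpler~\cite{KeOrSiZh13,KySa16} ones followed. These solvers remove signs by Gremban's doubling~\cite{Gr96}, a construction that Hendrickx~\cite{He14} used in opinion dynamics. The closest to our argument is~\cite{KeOrSiZh13}. Compared with a proof through that solver, ours omits the reduction to an unsigned Laplacian, the low-stretch tree, and the data structure. The general solvers do more, since they allow arbitrary weights and need no identity term.

\textbf{Randomized row and coordinate methods.}
The convergence argument of Lemma~\ref{lem:solver} belongs to the line of work in~\cite{StVe09,LeLe10,ShZh13,HeNeRa17}. Dual variables on edges also appear in gossip algorithms for averaging~\cite{LoRi16}, where the rate depends on the spectral gap of the graph. For the FJ model, the identity term in $\II+\BB\BB^\top$ takes the place of that gap.

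\section{Conclusion}

In this paper, we gave an elementary proof that the five measures of the signed FJ model can be approximated in expected time $O(m\log(n/\epsilon))$ on connected undirected graphs with weights $\pm1$. One potential function bounds the running time, and one inequality yields all the error bounds. The same solver gives the guarantee for opinion optimization.

Like the theorems of~\cite{ZhSuXuLiZh24}, ours concern unweighted signed graphs. The contraction rate relies on this through $\MM_{e,e}=3$, and we make no claim for general weights. We have not studied rounding errors or run experiments, so a practical comparison with existing solvers is left for future work.

\end{document}
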